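\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\op}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[2]{\llbracket #1,#2\rrbracket}

\title{A Short Proof of Existence, Stability and Convergence\\
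for Regularization with Metric Double Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciak, Melching and Scherzer proved that variational regularization with metric double
integrals admits minimizers, is stable and is convergent. We derive all three assertions
from one statement about minimizing sequences of a fixed functional. The main observation
is that, even when the regularization parameter tends to zero, the regularized solutions
form such a sequence, provided that the regularizer is truncated from below. The proof
contains a single lower semi-continuity argument, in which neither the data nor the
parameter vary, and it needs fewer hypotheses than the original one.
\end{abstract}

\section{Introduction}

In many imaging problems the unknown function takes its values in a closed, nonlinear
subset $K$ of a Euclidean space. Typical examples are
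\begin{itemize}
 \item phases in \emph{radar interferometry} and the \emph{hue} of a color image, where
       $K=\mathbb{S}^1$,
 \item fields of \emph{directions} or \emph{rotations}, where $K=\mathbb{S}^2$ or $K=SO(3)$.
\end{itemize}
To solve an equation $\op(w)=v^0$ for such a function from noisy data $v^\delta$, Ciak,
Melching and Scherzer \cite{CMS} minimize
\begin{equation}\label{eq:intro}
 \br{\op(w)}{v^\delta}^p+\alpha\Reg(w).
\end{equation}
Here $\br{\cdot}{\cdot}$ is an $L^p$-distance formed with a metric on the data values,
$\alpha>0$ is a parameter, and $\Reg$ is a double integral of
Bourgain--Br\'ezis--Mironescu type \cite{BBM} formed with a metric on $K$. Their main
result has three parts: \emph{existence}, \emph{stability} and \emph{convergence} of
minimizers \cite[Theorems 3.6, 4.1 and 4.3]{CMS}. It has since been applied to vector
tomography \cite{MS} and to diffusion tensor imaging \cite{FMS}. Our aim is a simpler
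proof of all three parts.

\subsection*{Earlier proofs}
The proof in \cite{CMS} follows the scheme of \cite{HKPS,SGGHL}, which goes back to
\cite{EKN,SV}. For each of the three assertions one bounds a sequence, extracts a limit
and identifies it by lower semi-continuity. Short versions of this scheme in topological
spaces are given in \cite[Section 3]{Gra} and \cite[Theorem 3.4]{LW}. They keep the three
separate arguments and take joint lower semi-continuity of the fidelity term as a
hypothesis. They also require compact level sets of $\Reg$ itself, which fails here when
$K$ is unbounded, since $\Reg$ vanishes on constants. In Banach spaces one can instead
compute $\Gamma$-limits, one for a positive and one for a vanishing limit parameter
\cite{BHS}.

Closest to our argument is that of Plato and Hofmann \cite[Section 5.1]{PH}. In a Banach
space setting they obtain stability by showing that minimizers for perturbed data form a
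minimizing sequence of the unperturbed functional. We adopt this reduction, and claim no
novelty for it or for the elementary estimate by which we carry it out
(Lemma~\ref{le:root}).

\subsection*{Contents and contribution}
This reduction does not by itself give the convergence theorem. As $\alpha\to0$ the
regularizer drops out of \eqref{eq:intro}, and what remains does not distinguish the
$\Reg$-minimizing solutions from the other solutions. We use instead the functional
\begin{equation}\label{eq:trunc}
 \br{\op(w)}{v^0}^p+\max\{\Reg(w),c\},
\end{equation}
where $c$ is the least value of $\Reg$ on the set of solutions. Its minimizers are exactly
the $\Reg$-minimizing solutions, and the regularized solutions form a minimizing sequence
for it. Removing a constraint by building the optimal value into the objective is an old
idea in nonlinear programming, see Morrison \cite{Mor}. We are not aware of an earlier use
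of it for the present purpose.

After fixing the setting in Section~\ref{sec:setting} we proceed as follows:
\begin{enumerate}
 \item In Section~\ref{sec:existence} we run the direct method once, for a truncated
       regularizer. Truncation at $c=0$ gives existence.
 \item In Section~\ref{sec:stability} we obtain stability and convergence, each by
       checking that a sequence is minimizing.
 \item In Section~\ref{sec:discussion} we compare the proof with the original one, and show
       that a finiteness condition used tacitly in \cite{CMS} cannot be omitted.
\end{enumerate}
No result of \cite{CMS} or of general regularization theory is used in the proofs.

\section{Setting}\label{sec:setting}

\begin{assumption}\label{ass:1}
The following objects are fixed, with $i=1,2$:
\begin{itemize}
 \item exponents $p,q\in[1,\infty)$ and $s\in(0,1]$, where $s=1$ if $q=1$,
 \item nonempty bounded open sets $\Omega_i\subseteq\R^N$,
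 \item nonempty closed sets $K_i\subseteq\R^{M_i}$ with metrics
       $d_i:K_i\times K_i\to[0,\infty)$ that are continuous for the Euclidean topology,
 \item a measurable kernel $\kappa:\Omega_1\times\Omega_1\to[0,\infty)$.
\end{itemize}
\end{assumption}

\begin{definition}
For $q>1$ let $X:=W^{s,q}(\Omega_1,\R^{M_1})$ with the weak topology. If $s<1$, its norm
is given by
\[
 \|w\|_X^q=\|w\|_{L^q}^q+\int_{\Omega_1\times\Omega_1}
 \frac{|w(x)-w(y)|^q}{|x-y|^{N+sq}}\dd(x,y).
\]
For $q=1$ let $X:=BV(\Omega_1,\R^{M_1})$ with weak* convergence, that is, convergence in
$L^1$ together with weak* convergence of the derivatives \cite[Definition 3.11]{AFP}.
Convergence in $X$ is always understood in this weak or weak* sense. The admissible
functions and the data belong to the sets
\[
 W:=\{w\in X: w(x)\in K_1\text{ a.e.}\},\qquad
 V:=\{v\in L^p(\Omega_2,\R^{M_2}): v(x)\in K_2\text{ a.e.}\}.
\]
\end{definition}

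\begin{definition}
For $v,v'\in V$ and $w\in W$ put
\[
 \br{v}{v'}:=\Big(\int_{\Omega_2}d_2^p(v(x),v'(x))\dd x\Big)^{1/p},\qquad
 \Reg(w):=\int_{\Omega_1\times\Omega_1}d_1^q(w(x),w(y))\,\kappa(x,y)\dd(x,y).
\]
Both quantities may be infinite. Given an operator $\op:W\to V$ and $\alpha>0$, define
$\F^v_\alpha:W\to[0,\infty]$ by
\begin{equation}
 \boxed{\F^v_\alpha(w):=\br{\op(w)}{v}^p+\alpha\Reg(w).}
\end{equation}
\end{definition}

\begin{remark}
The setting of \cite{CMS} is a special case. There $q,p,W,V$ are called $p_1$, $p_2$,
$W(\Omega_1,K_1)$, $L^{p_2}(\Omega_2,K_2)$, and for $x\ne y$ the kernel is
$\kappa(x,y)=\rho^l(x-y)\,|x-y|^{-k-sq}$, with a mollifier $\rho$, $l\in\{0,1\}$ and
$k\in[0,N]$. Continuity of $d_i$ is expressed there as $d_i(a_n,a)\to0$ whenever
$a_n\to a$, which is equivalent to ours by the triangle inequality.
\end{remark}

We need one classical property of $X$, a weak form of Rellich's theorem. We include the
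usual averaging proof, which requires no regularity of the boundary.

\begin{lemma}\label{le:ae}
If $w_n\to w$ in $X$, then a subsequence converges to $w$ almost everywhere.
\end{lemma}

\begin{proof}
It suffices to prove convergence in measure. For $q=1$ this follows from the definition.
Let $q>1$. Then $u_n:=w_n-w$ tends weakly to $0$ and is therefore bounded in $X$. Take an
open set $U\Subset\Omega_1$ and $0<t<\operatorname{dist}(U,\partial\Omega_1)$. For $x\in U$
let $u_n^t(x)$ be the mean of $u_n$ over the ball $x+B_t$ of radius $t$. By Jensen's
inequality,
\[
 \|u_n-u_n^t\|_{L^q(U)}^q
 \le\frac1{|B_t|}\int_{B_t}\int_U|u_n(x+h)-u_n(x)|^q\dd x\dd h\le Ct^{sq},
\]
with $C$ independent of $n$ and $t$. For $s<1$ the last step uses
$t^{-N}\le t^{sq}|h|^{-N-sq}$ on $B_t$. For $s=1$ it uses, in each component, the estimate
$\|u(\cdot+h)-u\|_{L^q(U)}\le|h|\,\|\nabla u\|_{L^q(\Omega_1)}$
\cite[Proposition 9.3]{Bre}.

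For fixed $t$ the functions $u_n^t$ are uniformly bounded, and they tend to $0$ pointwise
by weak convergence, hence in $L^q(U)$. So $\limsup_n\|u_n\|^q_{L^q(U)}\le Ct^{sq}$, and
letting $t\to0$ gives $u_n\to0$ in $L^q(U)$. Since $|\Omega_1\setminus U|$ can be made
arbitrarily small, $u_n\to0$ in measure.
\end{proof}

\section{Existence}\label{sec:existence}

The conditions on the operator and the data are those of \cite[Assumption 3.2]{CMS}.

\begin{assumption}\label{ass:2}
In addition to Assumption~\ref{ass:1}, let $v^0\in V$ and $\op:W\to V$ satisfy the
following:
\begin{itemize}
 \item If $w_n,w\in W$ and $w_n\to w$ in $X$, then $\op(w_n)\to\op(w)$ in
       $L^p(\Omega_2,\R^{M_2})$.
 \item For all $\alpha,t>0$, each sequence in $\{w\in W:\F^{v^0}_\alpha(w)\le t\}$ has a
       subsequence that converges in $X$.
 \item $\F^{v^0}_\alpha\not\equiv\infty$ for one, and hence for every, $\alpha>0$.
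\end{itemize}
We call $v\in V$ \emph{admissible} if $\br{v}{v^0}<\infty$. As in \cite{CMS}, only such
data are considered.
\end{assumption}

The data enter the proofs through the fact that the $p$-th root of the functional is
$1$-Lipschitz in $v$.

\begin{lemma}\label{le:root}
For all $v,v'\in V$, $w\in W$ and $\alpha>0$,
\begin{equation}\label{eq:root}
 \F^v_\alpha(w)^{1/p}\le\F^{v'}_\alpha(w)^{1/p}+\br{v}{v'}.
\end{equation}
If $w$ minimizes $\F^{v'}_\alpha$, then
\begin{equation}\label{eq:near}
 \F^v_\alpha(w)^{1/p}\le\big(\inf\nolimits_W\F^v_\alpha\big)^{1/p}+2\br{v}{v'}.
\end{equation}
\end{lemma}

\begin{proof}
Adjoin to $\Omega_2$ a point of mass one. Then $\F^v_\alpha(w)^{1/p}$ is the $L^p$-norm of
the function that equals $d_2(\op(w),v)$ on $\Omega_2$ and $(\alpha\Reg(w))^{1/p}$ at the
new point. Since $d_2(\op(w),v)\le d_2(\op(w),v')+d_2(v,v')$, Minkowski's inequality for
$[0,\infty]$-valued functions gives \eqref{eq:root}. If $w$ minimizes $\F^{v'}_\alpha$,
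then for every $u\in W$
\[
 \F^{v'}_\alpha(w)^{1/p}\le\F^{v'}_\alpha(u)^{1/p}\le\F^{v}_\alpha(u)^{1/p}+\br{v}{v'}.
\]
Inserting this into \eqref{eq:root} gives \eqref{eq:near}.
\end{proof}

The next proposition is the direct method, with a truncation level $c$ carried along. A
sequence $(w_n)$ in $W$ is \emph{minimizing} for a functional $\G$ if
$\G(w_n)\to\inf_W\G$. Its subsequences are then minimizing as well.

\begin{proposition}\label{pr:direct}
Under Assumption~\ref{ass:2}, let $v$ be admissible, $\alpha>0$, $c\in[0,\infty)$ and
\begin{equation}\label{eq:G}
 \boxed{\G(w):=\br{\op(w)}{v}^p+\alpha\max\{\Reg(w),c\},\qquad w\in W.}
\end{equation}
\begin{enumerate}
 \item Every minimizing sequence for $\G$ has a subsequence that converges in $X$.
 \item If a minimizing sequence $(w_n)$ converges to $\tilde w$ in $X$, then $\tilde w$
       belongs to $W$ and minimizes $\G$. If moreover $\Reg(\tilde w)\ge c$, then
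       $\Reg(w_n)\to\Reg(\tilde w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By $\F^v_\alpha\le\G\le\F^v_\alpha+\alpha c$ and \eqref{eq:root}, the functionals $\G$
and $\F^{v^0}_\alpha$ are bounded on the same subsets of $W$. Hence $m:=\inf_W\G$ is
finite, and every minimizing sequence eventually lies in a level set of $\F^{v^0}_\alpha$.
Assumption~\ref{ass:2} provides the subsequence.

(ii) Let $r\in[0,\infty]$ be any accumulation point of $(\Reg(w_n))$. By
Lemma~\ref{le:ae} we may pass to a subsequence with $\Reg(w_n)\to r$ and $w_n\to\tilde w$
a.e. As $K_1$ is closed, $\tilde w\in W$. Thus $\op(w_n)\to\op(\tilde w)$ in $L^p$, and
a.e.\ along a further subsequence. Since the metrics are continuous, the integrands of
$\Reg(w_n)$ and $\br{\op(w_n)}{v}^p$ converge a.e.\ to those of $\Reg(\tilde w)$ and
$\br{\op(\tilde w)}{v}^p$. Fatou's lemma gives $\Reg(\tilde w)\le r$ and
\[
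 m\le\G(\tilde w)\le\br{\op(\tilde w)}{v}^p+\alpha\max\{r,c\}
 \le\lim_{n\to\infty}\G(w_n)=m<\infty .
\]
So $\tilde w$ is a minimizer and $\max\{\Reg(\tilde w),c\}=\max\{r,c\}$. If
$\Reg(\tilde w)\ge c$, this yields $\Reg(\tilde w)\ge r$. In that case every accumulation
point $r$ of the original sequence equals $\Reg(\tilde w)$.
\end{proof}

\begin{theorem}[Existence]\label{th:ex}
Under Assumption~\ref{ass:2}, the functional $\F^v_\alpha$ has a minimizer in $W$ for every
admissible $v$ and every $\alpha>0$.
\end{theorem}

\begin{proof}
For $c=0$ we have $\G=\F^v_\alpha$. Apply Proposition~\ref{pr:direct} to any minimizing
sequence.
\end{proof}

\section{Stability and Convergence}\label{sec:stability}

In both remaining theorems, \eqref{eq:near} shows that the given sequence is minimizing
for a functional of the form \eqref{eq:G}. For stability this is the reduction used in
\cite{PH}.

\begin{theorem}[Stability]\label{th:st}
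Under Assumption~\ref{ass:2}, let $\alpha>0$, let $v^\delta$ and $v_n$ be admissible with
$\br{v_n}{v^\delta}\to0$, and let $w_n$ be a minimizer of $\F^{v_n}_\alpha$. Then $(w_n)$
has a subsequence that converges in $X$. For every such subsequence $(w_{n_j})$, the limit
$\tilde w$ lies in $W$ and minimizes $\F^{v^\delta}_\alpha$, and
$\Reg(w_{n_j})\to\Reg(\tilde w)$.
\end{theorem}

\begin{proof}
By \eqref{eq:near} with $v=v^\delta$ and $v'=v_n$, the sequence $(w_n)$ is minimizing for
$\F^{v^\delta}_\alpha$. Apply Proposition~\ref{pr:direct} with $c=0$.
\end{proof}

\begin{definition}\label{de:sol}
A function $w^\dagger\in W$ is an \emph{$\Reg$-minimizing solution} if
\[
 \op(w^\dagger)=v^0\quad\text{and}\quad
 \Reg(w^\dagger)=\min\{\Reg(w):w\in W,\ \op(w)=v^0\}<\infty .
\]
\end{definition}

Finiteness of the minimum is not written out in \cite{CMS}, but it is used there in the
step $\alpha_n\Reg(w^\dagger)\to0$. Without it the next theorem is false, see
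Example~\ref{ex:finite}.

\begin{theorem}[Convergence]\label{th:co}
Under Assumption~\ref{ass:2}, suppose that an $\Reg$-minimizing solution $w^\dagger$
exists. Let $\delta_n,\alpha_n>0$ and $v_n\in V$ satisfy
\begin{equation}\label{eq:rule}
 \br{v_n}{v^0}\le\delta_n,\qquad\alpha_n\to0,\qquad\delta_n^p/\alpha_n\to0,
\end{equation}
and let $w_n$ be a minimizer of $\F^{v_n}_{\alpha_n}$. Then $(w_n)$ has a subsequence that
converges in $X$. For every such subsequence $(w_{n_j})$, the limit $\tilde w$ is an
$\Reg$-minimizing solution, and $\Reg(w_{n_j})\to\Reg(\tilde w)$. If $w^\dagger$ is the
only $\Reg$-minimizing solution, then $w_n\to w^\dagger$ in $X$ and
$\Reg(w_n)\to\Reg(w^\dagger)$.
\end{theorem}

Condition \eqref{eq:rule} covers the parameter choice $\alpha_n=\alpha(\delta_n)$,
$\delta_n\to0$, of \cite{CMS}, where $\alpha(\delta)$ and $\delta^p/\alpha(\delta)$ tend to
$0$ with $\delta$.

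\begin{proof}
Put $c:=\Reg(w^\dagger)$ and let $\G$ be the functional \eqref{eq:trunc}, that is,
\eqref{eq:G} with $v=v^0$ and $\alpha=1$. We have $\G(w)\ge c$, with equality exactly when
$\op(w)=v^0$ and $\Reg(w)\le c$. Hence $\min_W\G=c$, the minimizers of $\G$ are the
$\Reg$-minimizing solutions, and $\Reg=c$ at each of them.

Since $\F^{v^0}_{\alpha_n}(w^\dagger)=\alpha_nc$, estimate \eqref{eq:near} gives
\[
 \br{\op(w_n)}{v^0}^p+\alpha_n\Reg(w_n)\le\alpha_nc_n,
 \qquad c_n:=\big(c^{1/p}+2\delta_n\alpha_n^{-1/p}\big)^p .
\]
Here $c_n\ge c$ and $c_n\to c$. Therefore $\G(w_n)\le\alpha_nc_n+c_n\to c$, so $(w_n)$ is
minimizing for $\G$, and Proposition~\ref{pr:direct} gives the assertions on subsequences.

If $w^\dagger$ is unique, every subsequence of $(w_n)$ has a further subsequence with limit
$w^\dagger$. Thus $w_n\to w^\dagger$, and then also $\Reg(w_n)\to\Reg(w^\dagger)$.
\end{proof}

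\section{Discussion of the Results}\label{sec:discussion}

\subsection{Relation to the original proof}
Theorems~\ref{th:ex}, \ref{th:st} and \ref{th:co} contain
\cite[Theorems 3.6, 4.1 and 4.3]{CMS}, in the fractional, the $W^{1,q}$ and the $BV$ case.
Both proofs rest on the direct method and Fatou's lemma. The following ingredients of the
original are no longer needed.
\begin{itemize}
 \item The separate compactness and limit identification arguments for stability and for
       convergence. These are now the argument for existence.
 \item Joint lower semi-continuity of $\br{\cdot}{\cdot}$ \cite[Lemma 3.4]{CMS}. Our data
       are fixed when Fatou's lemma is applied. As a result we never need $(v_n)$ to
       converge in $L^p$, and we can drop the hypothesis that the metrics dominate the
       Euclidean distance.
 \item The repeated comparison of functionals with the factor $2^{p-1}$
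       \cite[Lemma 3.5]{CMS}. That comparison transfers boundedness from one functional to
       another, whereas \eqref{eq:root} transfers near-minimality.
 \item Compact embeddings up to the boundary \cite[Lemma 2.4]{CMS}. Accordingly, the sets
       $\Omega_i$ need not have Lipschitz boundary.
\end{itemize}

\subsection{The finiteness condition}
The following example meets every hypothesis of \cite[Assumptions 2.1 and 3.2]{CMS}. It
shows that the minimum in Definition~\ref{de:sol} has to be finite in that setting too.

\begin{example}\label{ex:finite}
Let $\Omega_1=\Omega_2=(0,1)$, $K_1=K_2=[0,1]$, $p=q=2$, $s=1$ and $k=l=0$. Take
$d_1(a,b)=|a-b|^{1/2}$, $d_2(a,b)=|a-b|$, $\op(w)=w$ and $v^0(x)=x$. The operator $\op$ is
sequentially continuous by Lemma~\ref{le:ae} and dominated convergence, and
\[
 \Reg(w)=\int_0^1\!\int_0^1\frac{|w(x)-w(y)|}{|x-y|^2}\dd y\dd x .
\]
The inner integral diverges at every $x$ at which $w$ has a nonzero derivative. Functions
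in $W^{1,2}(0,1)$ are absolutely continuous, so $\Reg(w)=\infty$ unless $w$ is constant.
The level sets therefore consist of constants in $[0,1]$. They are pre-compact, and
nonempty for $t\ge1$.

The equation $\op(w)=v^0$ has the single solution $w=v^0$. It trivially minimizes $\Reg$
among all solutions, with value $\infty$. But for $v_n=v^0$ and any $\alpha_n>0$ the
minimizer of $\F^{v_n}_{\alpha_n}$ is the constant $\frac12$, so no subsequence converges
to a solution.
\end{example}

\subsection{Conclusion}
Existence, stability and convergence are three instances of one fact: minimizing sequences
of \eqref{eq:G} accumulate at its minimizers. The first two correspond to the truncation
level $c=0$, and the third to $c=\Reg(w^\dagger)$.

\end{document}
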